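# WHEN PANDORA'S RULE IS OPTIMAL IF BOXES COMPETE FOR THE CHANCE TO BE OPENED

Claude

*Autonomous unpublished manuscript*

Pandora's Rule can fail when opening some boxes makes others dearer or forbids them. For independent rewards, box-specific discounting, and any opening surcharge with the gross substitutes exchange property, we give a necessary and sufficient condition for the rule to be optimal from every state of the search. The result contains Weitzman's theorem. For the problem of opening at most $M$ of $N$ boxes, it replaces Ikuta's stochastic dominance assumption by an exact condition. It also shows that, from the initial state, it is enough for the one-step gains of the first $M$ boxes to dominate those of the others, with no ordering inside either group.

## INTRODUCTION

In the search problem of Weitzman [1], a searcher faces a set $S=\{1,\dots,N\}$ of closed boxes. Box $i$ is described by

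1. the distribution function $F_i$ of its reward $x_i$, the rewards being independent with finite means,
2. a cost $c_i\ge0$, paid on opening it, and
3. a time lag, which discounts everything after the opening by a factor $\beta_i\in(0,1]$.

The searcher starts with a reward $y_0$, opens boxes one at a time, and may stop at any stage with the best reward in hand. The aim is to maximize the expected discounted reward net of costs.

Weitzman showed that Pandora's Rule solves this problem, and noted that it may fail if only $M$ boxes can be opened. Ikuta [2] gave another proof, and extended the rule to the $M$-box problem under a stochastic dominance assumption. Our purpose is to determine exactly when the rule survives restrictions of this kind.

To cover them together, let $C:2^S\to[0,\infty]$ be a *surcharge*, with $C(\emptyset)=0$. Write $T+i$ and $T-i$ for $T\cup\{i\}$ and $T\setminus\{i\}$. When the set $T$ is already open, box $i$ costs $c_i+C(T+i)-C(T)$. Only *feasible* sets, those with $C(T)<\infty$, may be opened. We assume the *exchange property*: for all $X,Y\subseteq S$ and $k\in X\setminus Y$,

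$$(1)\qquad C(X)+C(Y)\ge C(X')+C(Y')$$

holds either for $(X',Y')=(X-k,\,Y+k)$ or for $(X',Y')=(X-k+j,\,Y+k-j)$ with some $j\in Y\setminus X$.

This property is called M$^\natural$-convexity [3]. For finite $C$ it says that $-C$ is a gross substitutes valuation [4]. Standard examples [3] are:

- $C=0$, which is Weitzman's problem;
- $C(T)=0$ for $|T|\le M$ and $\infty$ otherwise, which is the $M$-box problem;
- the requirement that the opened set be independent in a matroid;
- a convex increasing charge on the number of boxes opened.

Theorem 1 gives, for every such surcharge, a necessary and sufficient condition for the rule to be optimal from every state. It also gives a weaker sufficient condition for optimality from the initial state. Both conditions refer only to a static problem of choosing a batch of boxes. Proposition 2 shows that among finite nondecreasing surcharges, (1) is exactly what makes the rule optimal for all boxes that differ only in cost. Proposition 3 makes the conditions explicit for the $M$-box problem and bounds the loss when they fail. Necessity from the initial state alone is proved only for that problem, when $M\ge2$, the first $M$ reservation prices are equal, and the rewards have a common support in $[y_0,\infty)$.

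The next section sets up the functional equation, and the one after it states the rule and reviews earlier work. The fourth section proves the general theorem. The last treats the $M$-box problem.

## FUNCTIONAL EQUATION

As in [2], put $G_i=\beta_iF_i$ and define the *one-step gain* of box $i$ at reward level $z$ by

$$(2)\qquad K_i(z)=\beta_iE\max\{z,x_i\}-z-c_i .$$

Throughout, a prime on a function denotes the right derivative, and $K^+=\max\{0,K\}$. The function $K_i$ is convex, nonincreasing and Lipschitz, with $K_i'=G_i-1$. It tends to $\infty$ as $z\to-\infty$, and $K_i^+(z)\to0$ as $z\to\infty$.

For feasible $T$ and $B\subseteq S\setminus T$, let $C_T(B)=C(T\cup B)-C(T)$, and write $C_T(i)$ for $C_T(\{i\})$. The function $C_T$ inherits the exchange property. Taking $Y=\emptyset$ in (1) gives $C(X)\ge C(X-k)+C(\{k\})$. Hence $C$ is nondecreasing, and subsets of feasible sets are feasible. The same inequality for $C_T$ yields

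$$(3)\qquad C_T(B)\ge\sum_{i\in B}C_T(i)\ge0,\qquad C_{T+i}(j)\ge C_T(j).$$

The *reservation prices* after $T$ has been opened are

$$(4)\qquad h_i(T)=\sup\{z\mid K_i(z)>C_T(i)\},\qquad h(T)=\max_{i\notin T}h_i(T).$$

An empty supremum or maximum is $-\infty$, and the value $+\infty$ is allowed. By (3), $h(T+i)\le h(T)$.

A *state* is a pair $(T,y)$, where $T$ is the feasible set of opened boxes and $y\ge y_0$ is the best reward in hand. For a function $f$ of the state and feasible $T+i$ with $i\notin T$, put

$$(5)\qquad Q_if(T,y)=-c_i-C_T(i)+\beta_iEf(T+i,\max\{y,x_i\}).$$

The optimal value $v$ then satisfies

$$(6)\qquad v(T,y)=\max\{y,\ \max_iQ_iv(T,y)\}.$$

## PANDORA'S RULE

For each feasible $T$ with $h(T)>-\infty$, fix a box $a(T)$ that attains the maximum in (4). Ties may be broken in any way that depends on $T$ alone. The rule is as follows.

Selection Rule: *When $T$ is open, the next box is $a(T)$.*

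Stopping Rule: *Stop in state $(T,y)$ exactly when $y\ge h(T)$.*

Let $V(T,y)$ be the value of following it. For $C=0$ this is Weitzman's rule.

Weitzman [1] proved optimality by interchanging boxes. Ikuta [2] compared the derivatives in $y$ of the values of different first moves. With the boxes numbered by decreasing reservation price, he showed that the rule also solves the $M$-box problem provided that

$$(7)\qquad G_1(z)\le G_2(z)\le\dots\le G_N(z)\quad\text{for all }z.$$

He calls (7) necessary, but his argument establishes sufficiency, and we shall see that it is not necessary. Both inductions use the optimality of the rule after an arbitrary first move. They cannot handle a problem in which the rule is optimal at the start but not after a mistake.

Later work on restricted opening has mostly concerned approximation. Singla [5] obtained constant-factor guarantees under constraints on the opened set. Approximation schemes are known for the $M$-box problem without costs or discounting [6, 7]. Qin, Zhang, Zhang and Zhu [8] showed that in this problem every fixed list of boxes may earn less than $0.778$ of the optimum. Berger, Ezra, Feldman and Fusco [9] proved that some fixed order is optimal when marginal costs fall as boxes are opened, which is the opposite of our case.

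The closest recent work is that of Choi [10], who studies undiscounted search for bundles. He relates index rules to gross substitutes in the payoff from the *selected* boxes. He also obtains optimal index rules for inspection costs that rise within families of boxes, under restrictions on the distributions. Here the exchange property concerns the cost of the *opened* boxes, and we characterize the distributions, costs and lags for which the rule is optimal. We know of no earlier characterization of this kind, even for the $M$-box problem.

Our proof compares every strategy with an integral of products of the $G_i$. For $C=0$ this is Whittle's formula [11], which without discounting is the expected largest capped reward of Kleinberg, Waggoner and Weyl [12]. Brown and Smith [13] used Whittle's integral as an upper bound for independent subproblems that contain choices, such as groups from each of which one box may be opened. A limit of $M$ boxes does not split into independent subproblems. The step we add is to choose the factors of the product afresh at every reward level, and to control these choices by (1).

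## EXACT CONDITION FOR OPTIMALITY

For feasible $T$, consider the static problem

$$(8)\qquad R_T(z)=\max_{B\subseteq S\setminus T}w_T(B,z),\qquad w_T(B,z)=\sum_{i\in B}K_i(z)-C_T(B).$$

Call a maximizer a *best batch* at $(T,z)$. Define

$$(9)\qquad p_T(z)=\max\Big\{\prod_{i\in B}G_i(z)\ \Big|\ B\text{ is a best batch at }(T,z)\Big\},$$

$$(10)\qquad u(T,y)=y+\int_y^\infty(1-p_T(z))\,dz .$$

For $z<h(T)$ we have $R_T(z)>0$. For $z\ge h(T)$ the empty batch is best, by (3), so that $R_T(z)=0$, $p_T(z)=1$ and $u(T,z)=z$.

When $T+i$ is feasible, the loss from forcing box $i$ into the batch is

$$(11)\qquad d_i(T,z)=R_T(z)-\big(K_i(z)-C_T(i)+R_{T+i}(z)\big)\ge0 .$$

It vanishes exactly when $i$ belongs to a best batch. Our condition on a feasible set $T$, with $a=a(T)$, is

$$(12)\qquad p_{T+a}(z)\,d_a(T,z)=0\quad\text{for all real }z\text{ with }y_0\le z\le h(T).$$

It is vacuous if $h(T)<y_0$. The equality always holds at a finite endpoint $z=h(T)$, where $\{a\}$ is a best batch.

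If $F_i(y_0)>0$ for every $i$, the first factor in (12) is positive. The condition then reads: *the box chosen by the rule belongs to a best batch at every level from $y_0$ up to its reservation price.*

**THEOREM 1.** Let $C$ have the exchange property.

(a) $v\le u$ in every state.

(b) Suppose (12) holds for each set in the sequence $T_0,\ T_1=T_0+a(T_0),\ T_2=T_1+a(T_1),\dots$ generated by the rule from a feasible set $T_0$. Then $V(T_0,y)=v(T_0,y)=u(T_0,y)$ for all $y\ge y_0$.

(c) Pandora's Rule is optimal from every state if and only if (12) holds for every feasible $T$.

If $C=0$, every box with $K_i(z)\ge0$ belongs to a best batch. Thus (12) always holds, and we recover Weitzman's theorem.

The proof needs three lemmas. The first collects standard consequences of the exchange property, proved here for completeness.

**LEMMA 1.** Let $T$ be feasible, and let $f(B)=\sum_{k\in B}\omega_k-C_T(B)$ for $B\subseteq S\setminus T$, with arbitrary real weights $\omega_k$.

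(a) Suppose $T+i$ is feasible, $i\notin B$, and $B+i$ maximizes $f$ among the sets containing $i$. Then $f$ is maximized by $B$, or by $B+j$ for some $j\notin B$ (possibly $j=i$).

(b) If $f(\{a\})\ge0$ and $f(\{a\})\ge f(\{j\})$ for all $j$, then some maximizer of $f$ contains $a$.

Proof: An exchange as in (1) gives $f(X')+f(Y')\ge f(X)+f(Y)$.

(a) Put $X=B+i$, and choose a maximizer $Y$ whose symmetric difference with $X$ is smallest. Suppose $k\in B\setminus Y$, and exchange $k$ out of $X$. The set $X'$ still contains $i$, so $f(X')\le f(X)$. Hence $Y'$ is a maximizer closer to $X$, a contradiction. Therefore $B\subseteq Y$.

If $Y=B$, we are done. If $i\in Y$, then $X$ itself is a maximizer. Otherwise $X\setminus Y=\{i\}$ and there is some $k\in Y\setminus X$. Exchanging $k$ out of $Y$ produces either the pair $(Y-k,\,X+k)$ or the pair $(Y-k+i,\,B+k)$. In the first case $f(X+k)\le f(X)$, so $Y-k$ is a closer maximizer, which is impossible. In the second case $f(Y-k+i)\le f(X)$, so $B+k$ is a maximizer.

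(b) Let $Y$ be a maximizer without $a$, and exchange $a$ out of $X=\{a\}$. Then $X'$ is empty or a singleton, so $f(X')\le f(X)$. Hence $Y'$, which contains $a$, is a maximizer. □

**LEMMA 2.** Let $T$ be feasible.

(a) The function $p_T$ is nondecreasing and right-continuous, and it tends to $1$ as $z\to\infty$. Moreover, $y\le u(T,y)\le y+R_T(y)$.

(b) If $T+i$ is feasible and $\rho=R_T-R_{T+i}$, then for every $z$

$$(13)\qquad p_T(z)=p_{T+i}(z)\,(1+\rho'(z)),\qquad -1\le\rho'(z)\le0 .$$

Proof: Call a best batch at $(T,z)$ *persistent* if it maximizes, among best batches, the right derivative $\sum_{k\in B}(G_k(z)-1)$ of $w_T(B,\cdot)$. This maximum is $R_T'(z)$.

We first show that every persistent batch $B$ attains the maximum in (9). Among the batches that attain it, take $Y$ closest to $B$. Suppose $k\in B\setminus Y$, and exchange $k$ out of $B$. Both resulting sets are best batches. Persistence of $B$ gives $G_k(z)\ge G_j(z)$ if a box $j$ is received in return, and $G_k(z)=1$ if none is. In either case $Y'$ has a product at least as large as that of $Y$ and is closer to $B$, a contradiction. So $B\subseteq Y$. Since all factors lie in $[0,1]$, $B$ attains the maximum too.

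(a) Fix $z$, and recall that there are finitely many batches. For $s$ slightly below $z$, every best batch at $s$ is also best at $z$, by continuity. As the $G_k$ are nondecreasing, $p_T(s)\le p_T(z)$.

For $s$ slightly above $z$, every best batch at $s$ is persistent at $z$, so its product at $z$ equals $p_T(z)$. Hence $p_T(s)\ge p_T(z)$, and $p_T(s)\to p_T(z)$ as $s\downarrow z$.

These local inequalities imply monotonicity. Indeed, for $s<t$ let $m$ be the supremum of the points $z\in[s,t]$ with $p_T(z)\ge p_T(s)$. The inequality to the left of $m$ gives $p_T(m)\ge p_T(s)$, and the one to the right forces $m=t$.

Using a persistent batch $B$, we also get

$$0\le1-p_T(z)\le\sum_{k\in B}(1-G_k(z))=-R_T'(z).$$

The function $R_T$ is Lipschitz, and $0\le R_T\le\sum_kK_k^+$, so it vanishes at infinity. Integration gives the bounds on $u$. Since $1-p_T$ is monotone and integrable at infinity, $p_T\to1$.

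(b) Take the weights $\omega_k=K_k(z)+\varepsilon(G_k(z)-1)$. For small $\varepsilon>0$, the maximizing batches for $T$, and likewise for $T+i$, are exactly the persistent ones. Let $B$ be persistent at $(T+i,z)$. By Lemma 1(a), either $B$ or some $B+j$ is persistent at $(T,z)$. In the first case $\rho'(z)=0$ and $p_T(z)=p_{T+i}(z)$. In the second, $\rho'(z)=G_j(z)-1$ and $p_T(z)=p_{T+i}(z)G_j(z)$. □

Given a state $(T,y)$ and feasible $T+i$, let $Z_i$ be an auxiliary random variable, independent of the rewards. Its distribution function is $0$ for $z<y$ and $p_{T+i}(z)$ for $z\ge y$. By Lemma 2(a), it exists and has finite mean. It satisfies $P(Z_i=y)=p_{T+i}(y)$, and almost surely

$$(14)\qquad y\le Z_i\le\max\{y,h(T+i)\},\qquad p_{T+i}(Z_i)>0 .$$

The next lemma expresses the dynamic loss from opening $i$ as an average of static losses.

**LEMMA 3.** For every state $(T,y)$ and feasible $T+i$,

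$$(15)\qquad u(T,y)-Q_iu(T,y)=E\,d_i(T,Z_i).$$

Proof: By (10), $u(T+i,s)=E\max\{s,Z_i\}$ for $s\ge y$. Substitute this in (5) and integrate over $x_i$ first. Since $Z_i\ge y$, we get

$$(16)\qquad Q_iu(T,y)=-c_i-C_T(i)+\beta_iE\max\{x_i,Z_i\}=EZ_i+EK_i(Z_i)-C_T(i).$$

The function $\rho=R_T-R_{T+i}$ is Lipschitz and nonincreasing, and it vanishes at infinity. Tonelli's theorem and (13) give

$$(17)\qquad E\rho(Z_i)=\int_y^\infty p_{T+i}(z)(-\rho'(z))\,dz=\int_y^\infty(p_{T+i}(z)-p_T(z))\,dz=u(T,y)-EZ_i .$$

Combining (16) and (17) with (11) proves (15). □

**Proof of Theorem 1:** All inductions are on the number of closed boxes.

(a) We have $u(T,y)\ge y$. By (15) and the induction hypothesis, $u(T,y)\ge Q_iu(T,y)\ge Q_iv(T,y)$ for every box $i$ that can be opened. Now apply (6).

(b) If $y\ge h(T)$, then $V(T,y)=u(T,y)=y$. If $y<h(T)$ and $a=a(T)$, then $V(T,y)=Q_aV(T,y)$, and (15) gives

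$$(18)\qquad (u-V)(T,y)=E\,d_a(T,Z_a)+\beta_aE\,(u-V)(T+a,\max\{y,x_a\}).$$

By (14), almost surely $y\le Z_a\le h(T)$ and $p_{T+a}(Z_a)>0$. So (12) makes the first term on the right zero. Backward induction along $T_0,T_1,\dots$ gives $V=u$ on these sets. Since $V\le v\le u$, the claim follows.

(c) Sufficiency follows from (b). For necessity, suppose the rule is optimal from every state. Fix a feasible $T$, and assume inductively that (12) holds for all its feasible proper supersets. By (b), $V=v=u$ on those sets.

Let $y_0\le y<h(T)$. We claim that some box $i$ satisfies

$$(19)\qquad E\,d_i(T,Z_i)=0 .$$

Among the closed boxes $b$ with $T+b$ feasible, choose one that maximizes $h(T+b)$.

Suppose first that $h(T+b)\le y$. Then every $Z_i$ equals $y$, by (14). Since $R_T(y)>0$, a best batch at $(T,y)$ is nonempty, and any of its members satisfies (19).

Suppose next that $h(T+b)>y$, and take $i=a(T+b)$. Then $T+b+i$ is feasible, and so is $T+i$. By (14) and the choice of $b$, almost surely $y\le Z_i\le h(T+b)$. By (13) and (14), almost surely

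$$p_{T+b+i}(Z_i)\ge p_{T+i}(Z_i)>0 .$$

Condition (12) for $T+b$ therefore shows that $i$ belongs to a best batch at $(T+b,Z_i)$. By Lemma 1(a), that batch is contained in a best batch at $(T,Z_i)$. Hence $d_i(T,Z_i)=0$ almost surely, which proves (19).

From (15) and (19) we obtain $v(T,y)\ge Q_iv(T,y)=Q_iu(T,y)=u(T,y)$. With $a=a(T)$, optimality of the rule now gives

$$u(T,y)\le v(T,y)=Q_aV(T,y)=Q_au(T,y)=u(T,y)-E\,d_a(T,Z_a).$$

Thus $E\,d_a(T,Z_a)=0$. As $d_a\ge0$ and $P(Z_a=y)=p_{T+a}(y)$, it follows that $p_{T+a}(y)\,d_a(T,y)=0$. The endpoint $h(T)$ needs no argument, so (12) holds for $T$. □

Lemma 1(b) supplies a simple test. Condition (12) holds if $a(T)$ has the largest net gain $K_i(z)-C_T(i)$ among closed boxes at each level $z$ concerned.

For example, let $K_1^+\ge\dots\ge K_N^+$ everywhere, and break ties by label. The rule is then optimal under every convex increasing charge on the number of openings. Choi [10] has results of this type without discounting. The test also gives one direction of the following proposition.

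**PROPOSITION 2.** Let $C$ be finite and nondecreasing with $C(\emptyset)=0$, without assuming (1). The following are equivalent.

(a) $C$ has the exchange property.

(b) Whenever the boxes have a common distribution and a common discount factor, Pandora's Rule is optimal from $(\emptyset,y_0)$, for all costs $c_i\ge0$, all $y_0$ and every way of breaking ties.

Proof: Assume (a). The net gains of the closed boxes differ by constants. A box with the highest reservation price therefore minimizes $c_i+C_T(i)$, and has the largest net gain at every level. Lemma 1(b) and Theorem 1 give (b).

For the converse we use the greedy characterization of gross substitutes ([4] and [14, Theorem 3.2]). For weights $\omega\in\mathbb R^N$, the greedy procedure starts from $T=\emptyset$ and adds a box maximizing $\omega_i-C_T(i)$ as long as this maximum is positive. If (1) fails, then for some $\omega$ a run of this procedure ends at a set that does not maximize $f(B)=\sum_{i\in B}\omega_i-C(B)$.

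Take $\lambda>\max\{0,\omega_1,\dots,\omega_N\}$, and set $y_0=0$, $\beta_i=1$ and $c_i=\lambda-\omega_i$. Let each reward be $\lambda/\delta$ with probability $\delta$ and $0$ otherwise. Then $K_i(z)=\omega_i-\delta z$ on $[0,\lambda/\delta]$. With suitable tie-breaking, the rule follows the greedy run until it finds a prize or the run ends. Opening the boxes of any fixed set $B$ until a prize appears has a value that tends to $f(B)$ as $\delta\to0$. So the rule is not optimal for small $\delta$. □

## OPENING AT MOST M OF THE N BOXES

Let $1\le M<N$, and let $C(T)$ be $0$ for $|T|\le M$ and $\infty$ otherwise. As long as an opening remains, the reservation prices are the usual ones, $h_i=h_i(\emptyset)$. Number the boxes so that $h_1\ge\dots\ge h_N$, and let the rule choose the closed box with the smallest label. Put $A=\{1,\dots,M\}$.

We consider two conditions, each required for all $z\ge y_0$:

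$$(20)\qquad K_i^+(z)\ge K_j^+(z)\quad\text{whenever } i\le M\text{ and }i<j,$$

$$(21)\qquad K_i^+(z)\ge K_j^+(z)\quad\text{whenever } i\le M<j .$$

The second is weaker, since it makes no comparison within $A$. Its failure is measured by the numbers

$$(22)\qquad \varepsilon_i=\max_{j>M}\ \sup_{z\ge y_0}\big(K_j^+(z)-K_i^+(z)\big)^+,\qquad i\in A .$$

**PROPOSITION 3.**

(a) Pandora's Rule is optimal from every state if and only if (20) holds.

(b) For arbitrary boxes, $v(\emptyset,y_0)-V(\emptyset,y_0)\le\varepsilon_1+\dots+\varepsilon_M$.

(c) The rule is optimal from every state $(T,y)$ with $T\subseteq A$ if and only if (21) holds. In particular, (21) makes it optimal from the initial state.

(d) Suppose $M\ge2$, $h_1=\dots=h_M$, and all $N$ rewards have the same support $\Sigma\subseteq[y_0,\infty)$. Then the rule is optimal from the single state $(\emptyset,y_0)$ if and only if (21) holds.

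Proof: (a) Assume (20). If $|T|<M$, then $a=a(T)\le M$. For $y_0\le z\le h_a$, the gain $K_a(z)$ is nonnegative and is the largest among closed boxes. Lemma 1(b) gives (12), and Theorem 1 applies.

Conversely, let $i\le M$ and $i<j$. Since $N>M$, there is a set $T$ of $M-1$ boxes that contains $1,\dots,i-1$ and contains neither $i$ nor $j$. From $(T,z)$ the rule earns $z+K_i^+(z)$, while $z+K_j^+(z)$ is attainable. This gives (20).

(b) Let $T$ be a proper subset of $A$, so that $a=a(T)\in A$. Let $y_0\le z\le h_a$, so that $K_a(z)\ge0$. Take a best batch $Y$ at $(T,z)$.

If $a\in Y$, then $d_a(T,z)=0$. The same is true if $|Y|<M-|T|$, because $a$ can then be added without loss. In the remaining case $Y$ is too large to fit in $A\setminus(T+a)$, so it contains a box $j>M$. Replacing $j$ by $a$ shows that

$$d_a(T,z)\le K_j(z)-K_a(z)\le\varepsilon_a .$$

Thus $d_a(T,z)\le\varepsilon_a$ in all cases. By Theorem 1(a) and induction in (18),

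$$(23)\qquad v(T,y)-V(T,y)\le u(T,y)-V(T,y)\le\sum_{i\in A\setminus T}\varepsilon_i\qquad(T\subseteq A,\ y\ge y_0).$$

(c) Under (21) all the $\varepsilon_i$ vanish, so (23) gives sufficiency. For necessity, argue as in (a) with $T=A-i$.

(d) Only necessity remains. Write $h=h_1$, and suppose that $K_j^+(z)>K_i^+(z)$ for some $i\le M<j$ and $z\ge y_0$. Then $z<h_j\le h$, and $D=K_j-K_i$ is positive at $z$.

The function $D$ is continuous, is affine on each interval disjoint from $\Sigma$, and is constant below $\min\Sigma$. If $h$ is finite, then $D(h)\le0$. If $h$ is infinite, then $\Sigma$ is unbounded above. It follows that $D(s)>0$ for some $s\in\Sigma$ with $s<h$. Choose an open interval $I$ around $s$, lying below $h$, on which $D>0$.

Now open the boxes of $A$ with $i$ last, stopping once the best reward reaches $h$. This is Pandora's Rule for the unrestricted problem on $A$, with ties broken differently. By the case $C=0$ of Theorem 1, its value is $V(\emptyset,y_0)$.

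With positive probability the first $M-1$ rewards all lie in $I$. Since $y_0\le s$ and $M\ge2$, the best reward then lies in $I$, and the search reaches the last opening. On this event, opening $j$ in place of $i$ is strictly better. So the rule is not optimal. □

Ikuta [2, Lemma 1] shows that (7) implies $K_1^+\ge\dots\ge K_N^+$. Part (a) therefore contains his optimality result, and it is strictly stronger. For instance, take normal rewards with a common mean, cost and lag, and with strictly decreasing variances. They satisfy (20), but their distribution functions cross, so (7) fails.

Part (c) goes further, as the following example shows. Let $N=3$, $M=2$ and $y_0=0$, with no costs or discounting. Box 1 holds $3$ with probability $1/3$, box 2 holds $2$ with probability $3/4$, and both are otherwise empty. Box 3 holds $1$ for certain. The reservation prices are $3,2,1$, and for $z\ge0$

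$$K_1(z)=\tfrac13(3-z)^+,\qquad K_2(z)=\tfrac34(2-z)^+,\qquad K_3(z)=(1-z)^+ .$$

No two of the rewards are stochastically ordered, but (21) holds, so the rule is optimal from the start. If box 3 is opened first, however, the rule continues with box 1 and gains $2/3$, whereas box 2 would gain $3/4$. An induction that needs optimality after every first move cannot cover this case.

Finally, suppose there are no costs or discounting, the rewards have a common support in $[y_0,\infty)$, and $2\le M<N$. All reservation prices are then equal, so any $M$ boxes may serve as $A$. Part (d) says that opening a fixed set $A$ of $M$ boxes is optimal among all adaptive strategies if and only if

$$E(x_i-z)^+\ge E(x_j-z)^+\quad\text{for all } i\in A,\ j\notin A,\ z\ge y_0 .$$

For such boxes, adapting the choice to the rewards observed is worthless exactly when some $M$ of them dominate all the others in the increasing convex order.
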